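# An Entropic Collision Frontier: Affine Recovery from an Arbitrary Code at Logarithmic Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A code $\Phi\in\mathbb R^{d\times F}$ stores a Boolean state $b$ as $\Phi b$, and one affine probe per feature tries to read it back. We determine how often the best probes fail for an *arbitrary fixed code*, when features are independently active with probabilities between $(\ln F)^{-3/2}$ and $1/2$. One convex programme per feature gives a cost $E_i$, and $Z=\sum_i e^{-E_i}$ governs exact recovery. The least failure probability of an affine readout is at most $2Z$. It equals $\min(1,Z)F^{o(1)}$ whenever $Z$ is at least inverse polynomial in $F$, and it tends to one when $Z\ge F^\varepsilon$. Nothing is assumed about coherence, conditioning or probe weights.

At any fixed load $F/d>1$, with equal activation probabilities, this yields sharp capacities. The best code supports $(1+o(1))/(C_*W\ln F)$ expected active features, where $W$ is the rank–trace floor and $C_*\approx6.177$. Gaussian codes have $8$ in place of $C_*$ under their best affine readout. At fixed loads of at least $1.51$, one ReLU layer of the same width beats every linear code.

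## 1 Introduction

Interpretability methods often treat an activation as a sum of feature directions and detect each feature by thresholding an inner product. With more features than dimensions, some states may be misread. For a particular code, one wants to know how likely such states are and whether better probes would avoid them.

Borobia, Seguí-Mas and Tormo-Carbó [1] settle the worst-case version. Call $u,v\in[0,1]^F$ a *collision* for feature $i$ if

$$u_i=1,\qquad v_i=0,\qquad \Phi u=\Phi v .$$

Their frontier $\kappa_i$ is the least value of $\max(\|u\|_1,\|v\|_1)$ over collisions. An affine probe reads feature $i$ on all $s$-sparse states exactly when $\kappa_i>s$.

They point out that this quantity ignores the probabilities of states, and leave a probabilistic version open. The difference matters. For $F\ge2d$ their leverage bound gives $\min_i\kappa_i=O(\sqrt d)$, whereas at polynomial load random states can be recovered at sparsity of order $d/\ln d$.

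**The main point.** Replace the $\ell_1$ mass of a collision by its relative entropy. For independent features in our probability range, the resulting costs determine the best achievable probability of reading *all* features correctly, on the polynomial scale.

### 1.1 Why a per-feature answer is not automatic

Errors of different probes can be strongly dependent. Take $\Phi$ to be the identity, and let probe $i$ test whether $b_i+b_1\ge1$. If each feature is active with small probability $p$, this readout makes about $pF$ errors on average, yet fails with probability at most $p$.

An optimised readout might exploit this by gathering its errors on a few states. We show that doing so gains at most a factor $F^{o(1)}$. The reason is geometric: a code with many cheap collisions has almost as many cheap collisions that are nearly orthogonal.

### 1.2 Contributions

1. **A typical-case frontier for every code.** Theorem 1 gives the optimal failure probability up to $F^{o(1)}$, with a strong converse. The lower bounds need independent activations with probabilities in $[(\ln F)^{-3/2},1/2]$, and $Z\ge F^{-O(1)}$.

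2. **Cheap collisions survive linear constraints.** In that probability range, $m$ features with collisions of cost $t=O(\ln F)$ guarantee a collision of nearly the same cost after any $mF^{-\eta}$ rows are added to the code, for fixed $\eta>0$ (Proposition 3).

3. **Near-floor codes differ in capacity.** At every fixed load, with equal activation probabilities, we find the best threshold over all codes and construct codes approaching it. It exceeds the Gaussian threshold by a factor of about $1.295$ (Theorem 11).

4. **A nonlinearity provably helps.** In the same setting, at loads of at least $1.51$, a width-$d$ ReLU network succeeds where every affine readout of every $d$-dimensional linear code fails (Corollary 12).

### 1.3 Scope

States are Boolean, independent across features and noiseless. Our probability range contains the scale $1/\ln F$ at which the fixed-load thresholds occur. The results concern what readouts can express, and do not say what training finds.

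## 2 Problem setting and notation

Write $Q_u$ for the product law on $\{0,1\}^F$ with mean $u$. The state is $b\sim Q_p$, with $p\in(0,1/2]^F$. An *affine readout* consists of $G\in\mathbb R^{F\times d}$ and $\theta\in\mathbb R^F$. With $M=G\Phi$, it outputs $\hat b_i=\mathbf 1\{(Mb)_i\ge\theta_i\}$.

| symbol | meaning |
|---|---|
| $p_{\rm err}$ | minimum of $\mathbb P(\hat b\ne b)$ over affine readouts of $\Phi$ |
| $L$, $\tau$ | $\ln F$ and $L^{-2}$ |
| $I(u)$ | $\sum_j\mathrm{kl}(u_j\Vert p_j)$, the relative entropy of $Q_u$ from $Q_p$ |
| $\langle x,y\rangle_p$ | $\sum_jx_jy_j/(p_j(1-p_j))$, with norm $\Vert\cdot\Vert_p$ |
| $x_J$ | $x$ with the coordinates outside $J$ set to zero |
| $P$, $h_i$ | projector onto the row space of $\Phi$, and leverage $P_{ii}$ |
| $W$ | the floor $(F-d)/(d(F-1))$ |

Unmarked norms are Euclidean. The lower bounds assume

$$L^{-3/2}\le p_j\le\tfrac12\quad\text{for all }j.\tag{A}$$

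Asymptotics are as $F\to\infty$. In Sections 4 and 5 they are uniform in $d$, $\Phi$, $p$ and the readout, but may depend on parameters declared fixed.

We import two inequalities.

- **Feige [2].** If $X_j\ge0$ are independent with $\mathbb EX_j\le1$, then $\mathbb P(\sum X_j<1+\sum\mathbb EX_j)\ge1/13$. Hence, if $Y_j\ge-r$ are independent and centred, then $\mathbb P(\sum Y_j\le r)\ge1/13$.
- **Peres [3].** Flip each bit of a uniform point of a Boolean cube independently with probability $\eta\le1/2$. Then any linear threshold function changes value with probability at most $2\sqrt\eta$.

## 3 The entropic frontier

**Definition.** The *entropic frontier* of feature $i$ and the *collision sum* are

$$E_i=\min\big\{\max(I(u),I(v)):\ (u,v)\text{ is a collision for }i\big\},\qquad Z=\sum_{i=1}^Fe^{-E_i},$$

with $E_i=\infty$ if there is no collision. The objective is convex and the constraints are linear.

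**Theorem 1 (The typical-case frontier).** *Let $\Phi\in\mathbb R^{d\times F}$ be arbitrary.*

*(a) Some affine readout has $\mathbb P(\hat b_i\neq b_i)\le2e^{-E_i}$ for every $i$. In particular $p_{\rm err}\le2Z$.*

*Now fix $\varepsilon,C>0$, assume (A), and let $F\ge F_0(\varepsilon,C)$.*

*(b) If $Z\ge F^{-C}$, then $p_{\rm err}\ge F^{-\varepsilon}\min(1,Z)$.*

*(c) If $Z\ge F^{\varepsilon}$, then $p_{\rm err}\ge1-\varepsilon$.*

*Proof of (a).* For $t<E_i$, the compact convex sets

$$\Phi\{u:u_i=1,\ I(u)\le t\},\qquad \Phi\{v:v_i=0,\ I(v)\le t\}$$

are disjoint. Choose an affine probe that outputs $1$ on the first and $0$ on the second.

Suppose its false-negative event $\mathcal N$ has positive probability, and put $u=\mathbb E[b\mid\mathcal N]$. Then $u_i=1$ and the probe outputs $0$ at $\Phi u$, so $I(u)>t$. By subadditivity of entropy,

$$\ln\frac1{Q_p(\mathcal N)}=\mathrm{KL}\big(Q_p(\cdot\mid\mathcal N)\,\Vert\,Q_p\big)\ge I(u)>t.$$

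False positives are bounded in the same way. Probes realise only finitely many Boolean functions, so we may let $t\uparrow E_i$. ∎

Part (a) uses classical ingredients [4]. The new content is (b) and (c), proved in the next two sections.

## 4 Cheap collisions survive linear constraints

Assume (A). For $x\in[-1,1]^F$ define

$$c(x)=\min\{\max(I(u),I(v)):\ u,v\in[0,1]^F,\ u-v=x\}.$$

Then $c(-x)=c(x)$, and $E_i$ is the minimum of $c(x)$ over $x\in\ker\Phi$ with $x_i=\|x\|_\infty=1$.

Call a pair *centred* if each $p_j$ lies between $u_j$ and $v_j$. An optimal pair can be taken centred, since otherwise translating both coordinates towards $p_j$ lowers both costs. Pinsker's inequality and Taylor's theorem give

$$\|x\|^2\le2c(x),\qquad \mathrm{kl}(p_j+y\Vert p_j)=\frac{(1+o(1))\,y^2}{2p_j(1-p_j)}\quad(|y|\le2\tau).\tag{1}$$

**Lemma 2 (Three inexpensive modifications).** *Let $x,x'\in[-1,1]^F$ with $c(x)=O(L)$.*

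*(i) If $x'=Dx$ with $D$ diagonal and $0\le D_{jj}\le1$, then $c(x')\le c(x)$.*

*(ii) Suppose $|x_j|\le\tau$ off a set $J$. Then $\|x_{J^c}\|_p^2=O(L)$. Suppose also that $x'_J=x_J$, that $|x'_j|\le2\tau$ off $J$, and that $\|x'_{J^c}\|_p\le\|x_{J^c}\|_p$. Then $x'=u'-v'$ for a centred pair of cost at most $c(x)+o(L)$ such that, for some $\gamma\in[0,1]$,*

$$u'_j=p_j+\gamma x'_j,\qquad v'_j=p_j-(1-\gamma)x'_j\qquad(j\notin J).$$

*(iii) If $\|x'-x\|_p^2=o(L)$, then $c(x')\le c(x)+o(L)$.*

*Proof.* Let $(u,v)$ be a centred optimal pair for $x$. For (i), use $p+D(u-p)$ and $p+D(v-p)$.

For (ii), put $\alpha=\|(u-p)_{J^c}\|_p$ and $\beta=\|(v-p)_{J^c}\|_p$. By (1), the coordinates off $J$ contribute $(1+o(1))\alpha^2/2$ to $I(u)$ and $(1+o(1))\beta^2/2$ to $I(v)$. Thus $\|x_{J^c}\|_p\le\alpha+\beta=O(\sqrt L)$. Keep the pair on $J$ and take $\gamma=\alpha/(\alpha+\beta)$, or $\gamma=0$ if both vanish. The new norms off $J$ are at most $\alpha$ and $\beta$, and (1) applies again.

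For (iii), we first show that for $0<\eta<1$ and $u,u'\in[0,1]^F$,

$$\big(1-\eta\ln(e/\eta)\big)I(u')\le I(u)+\eta^{-2}\|u-u'\|_p^2.\tag{2}$$

Work in one coordinate, with $g=\mathrm{kl}(\cdot\Vert p)$, $V(z)=z(1-z)$ and $y=u'-p$. If $|u-u'|\ge\eta|y|$, use $g(u')\le y^2/V(p)$. Otherwise $g(u)\ge g(p+(1-\eta)y)$. Since $g''=1/V$, setting $f(z)=y^2(1-z)/V(p+zy)$ gives

$$g(p+y)=\int_0^1f,\qquad g(p+y)-g(p+(1-\eta)y)=\int_0^1f(z)\min\Big(1,\frac{\eta}{1-z}\Big)dz .$$

The function $f$ is non-increasing because $V$ is concave and non-negative. The other factor is non-decreasing and has integral $\eta\ln(e/\eta)$. Chebyshev's integral inequality now gives (2).

Move each $(u_j,v_j)$ monotonically towards $(1,0)$ or $(0,1)$ until its difference is $x'_j$. Neither entry moves by more than $|x'_j-x_j|$. Apply (2) to both vectors, with $\eta\to0$ sufficiently slowly. ∎

A single orthogonal projection does not obviously preserve $c$, since it may turn a few large entries into many expensive small ones. The next proof averages projections over many scales to control this effect.

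**Proposition 3 (Persistence).** *Fix $\eta>0$. Suppose $m\ge F^\eta$ features have $E_i\le t$, where $t=O(L)$. For every subspace $\mathcal U\subset\mathbb R^F$ of dimension at most $mF^{-\eta}$, there is $x\in\ker\Phi\cap\mathcal U^\perp$ with $\|x\|_\infty=1$ and $c(x)\le t+o(L)$.*

*Proof.* For each of these features choose $x^i\in\ker\Phi$ with $x^i_i=1$ and $c(x^i)\le t$. Let $X$ be the $F\times m$ matrix with these columns, and let $X_j$ denote its rows. By (1), $\sum_j\|X_j\|^2=O(mL)$. Write $\operatorname{avg}$ for the average over the $m$ features.

*The projections.* Put

$$k_0=\lceil mF^{-\eta}\rceil,\qquad R=\lceil L^{30}\rceil,\qquad B=\Big\lfloor\frac{\eta L}{2\ln R}\Big\rfloor .$$

For $0\le l\le B$, let $H_l$ index the $k_0R^l$ longest rows, with ties broken consistently. Then $|H_B|\le2mF^{-\eta/2}=o(m)$.

For $l<B$, let $\Pi_l$ be the orthogonal projector of $\mathbb R^m$ onto the span of $X^\top\mathcal U$ and the rows indexed by $H_l$. Its rank is at most $2k_0R^l$. Let $y^{i,l}$ be column $i$ of $X\Pi_l$. Then $x^i-y^{i,l}$ lies in $\ker\Phi\cap\mathcal U^\perp$ and vanishes on $H_l$.

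With $O_l=[F]\setminus H_{l+1}$, write $\tilde x^i=B^{-1}\sum_{l<B}(x^i-y^{i,l})=\xi^i+z^i$, where

$$\xi^i=\frac1B\sum_{l<B}(x^i-y^{i,l})_{H_{l+1}\setminus H_l},\qquad z^i=\frac1B\sum_{l<B}(x^i-y^{i,l})_{O_l}.$$

*The first part is small.* The sets $H_{l+1}\setminus H_l$ are disjoint, and right multiplication by $\mathrm{Id}-\Pi_l$ does not lengthen any row. Therefore

$$\operatorname{avg}\|\xi^i\|_p^2\le\frac{2L^{3/2}}{mB^2}\sum_j\|X_j\|^2=O(L^{1/2}\ln^2L).\tag{3}$$

*The second part is entrywise close to a shrunken copy of $x^i$.* For $j\in O_l$,

$$|y^{i,l}_j|^2\le\|X_j\|^2(\Pi_l)_{ii}\le\frac{O(mL)}{k_0R^{l+1}}(\Pi_l)_{ii}.$$

Put $\zeta_i=\max_l\|y^{i,l}_{O_l}\|_\infty$. Summing over $i$ and $l$ gives

$$\operatorname{avg}\zeta_i^2=O(BL/R)=O(L^{-28}).\tag{4}$$

Let $D$ be diagonal, with $D_{jj}$ the fraction of indices $l$ for which $j\in O_l$. Then $\|z^i-Dx^i\|_\infty\le\zeta_i$.

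*The small entries do not gain energy.* Let $J_i=\{j:|x^i_j|>\tau\}$, so that $|J_i|=O(L^5)$. Row by row,

$$\operatorname{avg}\|(x^i-y^{i,l})_{O_l}\|_p^2\le\operatorname{avg}\|x^i_{O_l}\|_p^2 .$$

On $O_l\cap J_i$, subtracting $y^{i,l}$ reduces the squared norm by at most $4L^{3/2}|J_i|\zeta_i$. This has average $o(1)$ by (4). Remove those coordinates from both sides and use convexity in $l$ to obtain

$$\operatorname{avg}\|z^i_{J_i^c}\|_p^2\le\operatorname{avg}\|x^i_{J_i^c}\|_p^2+o(1).\tag{5}$$

*Choosing one column.* By (3) and (4), all but $o(m)$ features satisfy

$$i\notin H_B,\qquad\|\xi^i\|_p^2\le L^{3/4},\qquad\zeta_i\le L^{-10}.$$

Each term on the right of (5) is $O(L)$ by Lemma 2(ii). So one of these features also has $\|z^i_{J_i^c}\|_p^2\le\|x^i_{J_i^c}\|_p^2+o(L)$. Fix it.

Let $x'$ equal $Dx^i$ on $J_i$. Off $J_i$, let it equal $z^i$, scaled down if necessary to have norm $\|x^i_{J_i^c}\|_p$. Lemma 2(ii) followed by (i) gives $c(x')\le t+o(L)$. The bounds above give $\|\tilde x^i-x'\|_p^2=o(L)$.

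Since $i\notin H_B$, we have $\nu:=\|\tilde x^i\|_\infty\ge1-L^{-10}$. Set $x=\tilde x^i/\nu$. As $\|x'\|_p^2=O(L^{5/2})$, we get $\|x-x'/\max(1,\nu)\|_p^2=o(L)$. Lemma 2(i) and (iii) finish the proof. ∎

## 5 Many cheap collisions defeat every readout

Fix a readout, assume (A) and $Z\ge F^{-C}$, and put $\eta=\varepsilon/5$.

Features with $E_i>(C+2)L$ contribute at most $Z/F$ to $Z$. Divide the other costs into unit intervals. This gives $1\le t=O(L)$ and $m$ features with $E_i\le t$ such that $me^{-t}\ge Z/O(L)$. With $k=\lceil mF^{-2\eta}\rceil$, for large $F$ we have

$$e^tF^\eta/k\le F^{4\eta}/Z.\tag{6}$$

### 5.1 A nearly orthogonal family

**Lemma 4.** *For $1\le a\le k$ there are a feature $i_a$, sets $N_a\supseteq J_a\ni i_a$, a number $r_a\ge0$, and vectors $\delta^{a,0},\delta^{a,1}$ with $p+\delta^{a,\sigma}\in[0,1]^F$. With $\Delta^a=\delta^{a,1}-\delta^{a,0}$, they satisfy:*

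1. *$\Delta^a_{i_a}=1$ and $I(p+\delta^{a,\sigma})\le t+o(L)$.*
2. *The $N_a$ are disjoint and $|J_a|=O(L^5)$. The entries of $\delta^{a,\sigma}$ have size at most $\tau$ off $J_a$, and at most $L^{-10}$ off $N_a$.*
3. *$\langle\delta^{a,\sigma},\delta^{a',\sigma}\rangle_p=o(1)$ for $a\ne a'$.*
4. *$\sum_jM_{i_aj}\Delta^a_j\le-L^{2/3}r_a$. Moreover $|M_{i_aj}|+M_{i_aj}\Delta^a_j\le r_a$ whenever $0<|\Delta^a_j|<1$.*

*Proof.* We proceed greedily, keeping $|N_a|=O(L^{21})$. At step $a$, choose $x\in\ker\Phi$ with $\|x\|_\infty=1$ and $c(x)\le t+o(L)$. Require it to vanish on all earlier $N_{a'}$ and to be $\langle\cdot,\cdot\rangle_p$-orthogonal to all earlier $\delta^{a',\sigma}$.

For $a=1$ an original collision will do. For $a\ge2$ we have $m>F^{2\eta}$ and $O((k-1)L^{21})\le mF^{-\eta}$ constraints, so Proposition 3 applies. After changing sign if necessary, $x_i=1$ for some $i=i_a$.

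For $j\ne i$ outside the earlier sets, call $|M_{ij}|+M_{ij}x_j\ge0$ the *room* at $j$. Let $K$ consist of the $\lceil L^{2/3}\rceil$ coordinates with most room, and let $r_a$ be the largest remaining room. Put

$$J_a=K\cup\{j:|x_j|>\tau\},\qquad N_a=K\cup\{j:|x_j|>L^{-10}\}.$$

Their sizes follow from (1).

Take the pair $(u,v)$ given by Lemma 2(ii) with $x'=x$ and $J=J_a$. For $j\in K$, reset $(u_j,v_j)$ to $(0,1)$ if $M_{ij}\ge0$, and to $(1,0)$ otherwise. This adds $O(L^{2/3}\ln L)$ to the cost. Set $\delta^{a,1}=u-p$ and $\delta^{a,0}=v-p$. Properties 1 and 2 follow.

Since $Mx=0$, and each reset lowers $\sum_jM_{ij}(u_j-v_j)$ by the room there, property 4 holds.

Finally, $\delta^{a,\sigma}$ is a multiple of $x$ plus a vector supported on $J_a$ with entries of size at most $2$. Its inner product with an earlier $\delta^{a',\sigma}$ is therefore $O(L^{3/2}L^5L^{-10})=o(1)$. ∎

**Lemma 5 (The mixture has small second moment).** *Fix $\sigma\in\{0,1\}$, and let $\ell_a$ be the density of $Q_{p+\delta^{a,\sigma}}$ with respect to $Q_p$. Put $\bar\ell_\sigma=k^{-1}\sum_a\ell_a\mathbf 1\{\ell_a\le e^tF^\eta\}$. Under $Q_p$,*

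$$\mathbb E\bar\ell_\sigma=1-o(1),\qquad\mathbb E\bar\ell_\sigma^2\le1+o(1)+F^{4\eta}/Z .$$

*Proof.* For $z\ge0$,

$$z\ln^2z\le(2+\ln^+z)(z\ln z-z+1).$$

With $y=|\ln z|$, this reduces to $e^y\ge1+y+y^2/2$ for $z\le1$, and to $e^{-y}\ge(2-y)/(2+y)$ for $z\ge1$.

Apply it to the one-coordinate densities, which are at most $L^{3/2}$. Under $Q_{p+\delta^{a,\sigma}}$, the variable $\ln\ell_a$ then has variance $O(L\ln L)$ and mean at most $t+o(L)$. Chebyshev's inequality gives the first claim.

For $a\ne a'$,

$$\mathbb E\ell_a\ell_{a'}=\prod_j\Big(1+\frac{\delta_j^{a,\sigma}\delta_j^{a',\sigma}}{p_j(1-p_j)}\Big)\le\exp\langle\delta^{a,\sigma},\delta^{a',\sigma}\rangle_p=1+o(1).$$

The truncated diagonal terms contribute at most $e^tF^\eta/k$. Now use (6). ∎

### 5.2 A cube of states

Fix an integer $n$ and distinct indices $a_1,\dots,a_n$. Call a coordinate *free* if it lies in none of the $J_{a_l}$. Give each $j\in J_{a_l}$ the *owner* $l$, and give each free coordinate an independent uniform owner in $[n]$.

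Draw independent uniform $\omega_j\in[0,1]$. For $\sigma\in\{0,1\}^n$ and $j$ with owner $l$, define

$$b_j(\sigma)=\begin{cases}\mathbf 1\{\omega_j<p_j+\delta_j^{a_l,\sigma_l}\},&j\in J_{a_l},\\ \mathbf 1\{\omega_j<p_j+n\delta_j^{a_l,\sigma_l}\},&j\text{ free}.\end{cases}$$

The cut-offs lie in $[0,1]$ for large $F$, since $n\tau=o(p_j)$. Each coordinate depends on only one bit of $\sigma$, so $b(\sigma)$ is affine in $\sigma$. Also $b_{i_{a_l}}(\sigma)=\sigma_l$.

Let $w_l$ be the coefficient of $\sigma_l$ in the score $(Mb(\sigma))_{i_{a_l}}$. When $w_l\le0$, this direction of the cube turns the feature on without raising its score.

**Lemma 6.** *Given the owners, the $w_l$ are independent. With probability $1-o(1)$ over the owners, each satisfies $w_l\le0$ with conditional probability at least $1/13$.*

*Proof.* Independence holds because $w_l$ uses only coordinates owned by $l$.

Abbreviate $i=i_{a_l}$, $r=r_{a_l}$ and $\Delta=\Delta^{a_l}$. By properties 2 and 4, $|M_{ij}|\le2r$ whenever $j\notin J_{a_l}$ and $\Delta_j\ne0$.

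Let $\mu$ be the conditional mean of $w_l$. Its expectation is $\sum_jM_{ij}\Delta_j$ with the other sets $J_{a_{l'}}$ omitted. The omitted terms total $O(rL^{-5})$. Hence

$$\mathbb E\mu\le-(L^{2/3}-1)r,\qquad\operatorname{Var}\mu\le4nr^2\|\Delta\|^2=O(r^2L).$$

So $\mu\le-2r$ with probability $1-o(1)$, including when $r=0$.

Given the owners, $w_l-\mu$ is a sum of independent centred terms, each at least $-2r$. Indeed:

- for $j\in J_{a_l}$ with $\Delta_j\in\{0,\pm1\}$, the term vanishes;
- for other $j\in J_{a_l}$, it is at least $-|M_{ij}|-M_{ij}\Delta_j\ge-r$;
- for free $j$, it vanishes or is at least $-|M_{ij}|\ge-2r$.

Feige's inequality completes the proof. ∎

**Lemma 7.** *Let $f_1,\dots,f_n$ be affine functions on $\{0,1\}^n$, with the coefficient of $\sigma_l$ in $f_l$ non-positive. The set $\mathcal S$ on which $\mathbf 1\{f_l(\sigma)\ge0\}=\sigma_l$ for all $l$ has density at most $3n^{-1/6}$.*

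*Proof.* We may assume $n\ge3$. Let $g_l$ be $\mathbf 1\{f_l\ge0\}$ evaluated with bit $l$ set to zero. It does not depend on $\sigma_l$, yet it equals $\sigma_l$ on $\mathcal S$.

Flip each bit of a uniform $\sigma$ with probability $\beta=n^{-2/3}$, obtaining $\sigma'$. The noise operator is positive semidefinite and fixes constants. So both points lie in $\mathcal S$ with probability at least the square of its density.

Let $N$ count the flipped bits, and let $N'$ count the flipped bits $l$ for which $g_l$ also changes. Peres's inequality gives $\mathbb EN'\le2\beta^{3/2}n$. If both points lie in $\mathcal S$, then $N'=N$. This has probability at most

$$\mathbb P(N<\beta n/2)+\mathbb P(N'\ge\beta n/2)\le\frac4{\beta n}+4\sqrt\beta=8n^{-1/3}.\qquad∎$$

### 5.3 Completing the proof

Let $\mathcal F$ be the set of states that the readout gets wrong.

*Proof of Theorem 1(b).* Take $n=1$, so that $b(\sigma)\sim Q_{p+\delta^{a,\sigma}}$. If $w_1\le0$, one of the two states lies in $\mathcal F$. By Lemma 6,

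$$Q_{p+\delta^{a,0}}(\mathcal F)+Q_{p+\delta^{a,1}}(\mathcal F)\ge\tfrac1{13}-o(1).$$

Average over $a$. By Lemma 5, some $\sigma$ has $\mathbb E[\bar\ell_\sigma\mathbf 1_{\mathcal F}]\ge1/27$. Cauchy–Schwarz gives, for large $F$,

$$Q_p(\mathcal F)\ge\frac{27^{-2}}{2+F^{4\eta}/Z}\ge F^{-\varepsilon}\min(1,Z).\qquad∎$$

*Proof of Theorem 1(c).* Now $F^{4\eta}/Z\le F^{-\eta}$. By Lemma 5, each mixture $k^{-1}\sum_aQ_{p+\delta^{a,\sigma}}$ is within $o(1)$ of $Q_p$ in total variation. By (6), $k\to\infty$.

Fix $n$ and draw $a_1,\dots,a_n$ independently and uniformly. They are distinct with probability $1-o(1)$. We claim that each vertex $b(\sigma)$ has law within $o(1)$ of $Q_p$.

Define a Markov kernel $T_{a,\sigma}$ as follows. It resamples each coordinate $j$ independently with probability $\pi_j$, where $\pi_j=1$ on $J_a$ and $\pi_j=|\delta_j^{a,\sigma}|/p_j$ elsewhere. The new bit has mean $p_j+\delta_j^{a,\sigma}/\pi_j\in[0,1]$.

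This kernel sends $Q_p$ to $Q_{p+\delta^{a,\sigma}}$. Its average over $a$ therefore moves $Q_p$ by $o(1)$. Kernels contract total variation, so applying $T_{a_1,\sigma_1},\dots,T_{a_n,\sigma_n}$ and averaging also moves $Q_p$ by $o(1)$.

For fixed distinct indices, abbreviate $\delta^l=\delta^{a_l,\sigma_l}$, with resampling probabilities $\pi^l$. The composed law is a product law with means

$$p_j+\sum_l\delta^l_j\prod_{l'>l}(1-\pi_j^{l'}).$$

The vertex $b(\sigma)$ also has a product law. Its means are $p_j+\delta^l_j$ on $J_{a_l}$, and $p_j+\sum_l\delta_j^l$ on free coordinates. We compare the two using property 2.

- On each of the $O(L^5)$ non-free coordinates, the means differ by $O(L^{-17/2})$. The total is $o(1)$.
- On a free coordinate, both means are $(1+o(1))p_j$, and at most one $|\delta^l_j|$ exceeds $L^{-10}$. They therefore differ by $O(L^{-17/2})\sum_l|\delta^l_j|$. As $\|\delta^l\|^2=O(L)$, the relative entropy over all free coordinates is $O(L^{3/2}L^{-17}L)=o(1)$.

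This proves the claim. Thus $1-Q_p(\mathcal F)$ is, up to $o(1)$, the expected fraction of correctly decoded vertices.

If at least $n/26$ of the $w_l$ are non-positive, fix the other bits and apply Lemma 7. Together with Lemma 6, this gives

$$1-Q_p(\mathcal F)\le3(n/26)^{-1/6}+\mathbb P\big(\mathrm{Bin}(n,\tfrac1{13})<n/26\big)+o(1).$$

Choose $n$ large in terms of $\varepsilon$, and then take $F$ large. ∎

## 6 Near-floor codes do not share one capacity

From now on all features have the same activation probability $p$, and $s=pF$. Define

$$\varphi(y)=y\ln y-y+1,\qquad\frac1{C_*}=\max_{y\ge1}\frac{\varphi(y)}{y^2}.$$

The maximiser $y_*\approx4.922$ solves $y\ln y=2y-2$. This gives $1/C_*\approx0.1619$ and $C_*\approx6.177$.

### 6.1 What leverage says about the frontier

**Lemma 8.** *If $p\le2/5$ and $x_i=\|x\|_\infty=1$, then*

$$c(x)\le\ln\frac1p+\Big(\frac1{C_*p}+2\Big)(\|x\|^2-1).$$

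*Proof.* For each $y\ge0$ we find an interval $[r,r+y]\subset[0,\infty)$ containing $1$, with $\varphi\le y^2/C_*$ at both ends. The ratio $\varphi(1+z)/z^2=\int_0^1(1-w)(1+wz)^{-1}dw$ decreases in $z\ge-1$. This gives the following bounds.

| range | $r$ | bound on $\varphi(r)/y^2$ | bound on $\varphi(r+y)/y^2$ |
|---|---|---|---|
| $0<y\le1$ | $1-y/2$ | $\varphi(1/2)<0.16$ | $1/8$ |
| $1\le y\le5/2$ | $1-2y/5$ | $0.16$ | $\varphi(8/5)<0.16$ |
| $y\ge5/2$ | $0$ | $0.16$ | $1/C_*$ |

For $y=0$ take $r=1$. For $j\ne i$, put $y=|x_j|/p$ and let $u_j,v_j$ be $pr$ and $p(r+y)$ in the appropriate order. Both lie in $[0,1]$. Now use $\mathrm{kl}(z\Vert p)\le p\varphi(z/p)+2(z-p)^2$. Coordinate $i$ costs at most $\ln(1/p)$. ∎

The kernel vector $x=(e_i-Pe_i)/(1-h_i)$ has $x_i=1$ and $\|x\|^2-1=h_i/(1-h_i)$. It lies in the unit box when $h_i\le1/2$. Lemma 8 therefore gives an entropic counterpart of the leverage bound in [1]. For sufficiently incoherent codes, leverage determines the frontier.

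**Proposition 9.** *Suppose $p\to0$, $h_i$ is bounded away from $0$ and $1$, and $\max_{j\ne i}|P_{ij}|=o(p)$. Then*

$$E_i=(1+o(1))\frac{h_i}{8p(1-h_i)}.$$

*Proof.* For the upper bound, use the preceding $x$, with $u_j=p+x_j/2$ and $v_j=p-x_j/2$ for $j\ne i$, and expand $\mathrm{kl}$ to second order.

For the lower bound, put $a_j=P_{ij}/h_i$, so that $A:=\sum_{j\ne i}a_j^2=(1-h_i)/h_i$. Every collision satisfies $\sum_{j\ne i}a_j(v_j-u_j)=1$. The variational inequality $yz\le\mathrm{kl}(z\Vert p)+p(e^y-1)$ gives

$$\beta\le I(u)+I(v)+2p\sum_{j\ne i}(\cosh\beta a_j-1).$$

Take $\beta=1/(2pA)$. Then $\beta a_j=o(1)$ uniformly, and the last term is $(1+o(1))\beta/2$. ∎

### 6.2 Interfaces with one-sided cross-talk

Lemma 8 is tight when the entries of a collision have size $y_*p$. This suggests interfaces whose non-zero cross-talk has one size and one sign.

**Lemma 10.** *Fix a rational $\mu>1$. As $\alpha\to0$, there are unit-diagonal matrices $M$ of order $N=\alpha^{-O(1)}$ and rank at most $(1+o(1))N/\mu$ with the following properties. Every off-diagonal entry is $0$ or $(1+o(1))\alpha$, and every row has $\sum_{j\ne i}M_{ij}^2=\mu-1$.*

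*Proof. Encoding a sign with non-negative matrices.* Let $q$ be an odd prime, $\chi$ its quadratic character, and $\psi(z)=e^{2\pi\mathrm iz/q}$. Given a sign $\sigma$, choose $\nu$ with $\chi(\nu)=\sigma$. For $t\in\mathbb F_q^\times$, let $H_t$ be convolution on $\mathbb F_q^3$ with

$$q^{-1}\mathbf 1\{z=(x_1^2-\nu x_2^2)/t\},$$

and put $H_0=\mathrm{Id}$. Every row of every $H_t$ has norm one.

Completing the squares in two Gauss sums shows that the Fourier multiplier at $(\xi_1,\xi_2,\omega)$, for $\omega\ne0$, is

$$\sigma\,\psi\Big(t\,\frac{\xi_2^2/\nu-\xi_1^2}{4\omega}\Big).$$

So there is a common invariant subspace of relative dimension $1-1/q$ on which $H_t=\sigma U^t$ for all $t\ne0$. Here $U$ is unitary and $U^q=\mathrm{Id}$.

*Lifting a tight frame.* Write $\mu=n/r$. Let $S$ be the Gram matrix of a unit-norm tight frame of $n$ vectors in $\mathbb R^r$, which exists for all $n\ge r$ [5]. It has rank $r$, and $\sum_{b\ne a}S_{ab}^2=\mu-1$.

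Let $\mathcal P$ be the set of pairs $e=\{a,b\}$ with $S_e:=S_{ab}\ne0$. Use one copy of the preceding construction for each $e\in\mathcal P\cup\{0\}$, with a prime $q_e>n$ and sign

$$\sigma_e=\operatorname{sign}S_e\quad(e\in\mathcal P),\qquad\sigma_0=\prod_{e\in\mathcal P}\sigma_e .$$

Choose labels $t_e:[n]\to\mathbb F_{q_e}$. The map $t_0$ is injective. For $e\in\mathcal P$, the only coincidence of $t_e$ is on the pair $e$. Define $M$ by its blocks

$$M^{(a,b)}=|S_{ab}|\bigotimes_eH^{(e)}_{t_e(a)-t_e(b)} .$$

It is non-negative, has unit diagonal, and has the required row sums of squares.

The product of all the signs is one. Hence the product over $e\ne\{a,b\}$ equals $\operatorname{sign}S_{ab}$. On the tensor product of the invariant subspaces, it follows that

$$M^{(a,b)}=S_{ab}V_aV_b^{-1},\qquad V_a=\bigotimes_eU_e^{t_e(a)} .$$

There $M$ is conjugate to $S\otimes\mathrm{Id}$. Thus $\operatorname{rank}M\le N(1/\mu+\sum_e1/q_e)$, where $N=n\prod_eq_e^3$.

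*Equalising the entries.* For $\{a,b\}\in\mathcal P$, the non-zero entries of the block equal $|S_{ab}|q_{\{a,b\}}/\prod_eq_e$. Define $y$ by $y^{-|\mathcal P|}\prod_{e\in\mathcal P}|S_e|=\alpha$. By the prime number theorem, we can choose $q_0\sim y$ and $q_e\sim y/|S_e|$. All these entries are then $(1+o(1))\alpha$. ∎

### 6.3 The capacity at fixed load

**Theorem 11.** *Suppose $F/d\to\lambda\in(1,\infty)$ and $sW\ln F\to\rho\in(0,\infty)$.*

*(i) If $\rho>1/C_*$, then $p_{\rm err}\to1$ for every sequence of codes.*

*(ii) If $\rho<1/C_*$, then $p_{\rm err}\to0$ for some sequence of codes.*

*(iii) Suppose $\max_i|h_i-1/\lambda|\to0$ and $\max_{i\ne j}|P_{ij}|=o(1/\ln F)$. Then $p_{\rm err}\to0$ if $\rho<1/8$, and $p_{\rm err}\to1$ if $\rho>1/8$.*

*Proof.* Here $p\sim\rho/((\lambda-1)L)$, so (A) holds for large $F$.

(i) Let $N$ be any set of at most $F/L$ features. Let $R$ project onto the kernel vectors vanishing on $N$. Its largest diagonal entry satisfies $R_{ii}\ge(F-d-|N|)/F$, and $i\notin N$.

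Since $|R_{ij}|\le\sqrt{R_{ii}R_{jj}}$, the vector $x=Re_i/R_{ii}$ has $x_i=\|x\|_\infty=1$. Also $\|x\|^2-1\le(1+o(1))/(\lambda-1)$. Lemma 8 gives $E_i\le(1+o(1))L/(C_*\rho)$.

Adding $i$ to $N$ and repeating produces at least $F/L$ such features. Hence $Z\ge F^{1-1/(C_*\rho)-o(1)}$, and Theorem 1(c) applies.

(ii) Choose a rational $\mu>\lambda$ with $\rho(\mu-1)/(\lambda-1)<1/C_*$. Put $v=p(\mu-1)$ and $\alpha=y_*v$. Place copies of the matrix from Lemma 10 along a block diagonal, and truncate to order $F$. Each block has order $L^{O(1)}$, so the rank is at most $(1+o(1))F/\mu\le d$. Factor the result as $M=G\Phi$ and take $\theta_i=1$.

There are no false negatives. With $\beta=(\ln y_*)/\alpha$, each false positive has probability at most

$$\exp\Big(-\beta+p\sum_{j\ne i}(e^{\beta M_{ij}}-1)\Big)\le\exp\Big(-\frac{\ln y_*}{y_*v}+(1+o(1))\frac{y_*-1}{y_*^2v}\Big)=\exp\Big(-\frac{1-o(1)}{C_*v}\Big).$$

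This is $o(1/F)$ by the choice of $\mu$.

(iii) Proposition 9 gives $Z=F^{1-1/(8\rho)+o(1)}$. Apply Theorem 1(a) and (c). ∎

Gaussian codes satisfy the hypotheses of (iii) with probability tending to one. Their row space is uniformly distributed, so concentration on the sphere puts all entries of $P$ within $O(\sqrt{L/F})$ of their means.

**Corollary 12 (One ReLU layer beats every linear code).** *In the setting of Theorem 11, let $\lambda\ge1.51$. The interval*

$$1/C_*<\rho<(1-1/\lambda)\ln^22$$

*is non-empty. Throughout it, every affine readout of every linear code fails with probability tending to one. For a suitable $\Phi\in\{0,1\}^{d\times F}$, an affine readout of $\mathrm{ReLU}(\mathbf 1-\Phi b)$ succeeds with probability tending to one.*

*Proof.* Failure is Theorem 11(i). For success, use a Bloom filter [6]. Form $w=\lceil d\ln2/s\rceil$ tables of $\lfloor d/w\rfloor$ cells, and assign each feature one independent uniform cell per table. A hidden unit equals one precisely when its cell is empty. Declare a feature active when the sum of its units is zero.

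There are no false negatives. With high probability there are $(1+o(1))s$ active features. Given such a state, each false positive has probability

$$(1/2+o(1))^w=\exp\big(-(1+o(1))d\ln^22/s\big)=o(1/F).$$

A union bound and averaging over assignments give a fixed $\Phi$. ∎

At $F=2d$, the main load studied in [1], the results are as follows.

| representation | expected active features, in units of $d/\ln d$ |
|---|---|
| Gaussian code, best affine readout | $0.250$ |
| best linear code, best affine readout | $\approx0.324$ |
| one ReLU layer with biases | at least $0.480$ |

**Remark (Growing load).** Suppose $F/d\to\infty$ and $s\ln d/d\to\rho\in(1/C_*,\infty)$. Generate the state by retaining each feature with probability $\lambda d/F$, then activating each retained feature with probability $s/(\lambda d)$. For large fixed $\lambda$, Theorem 11(i) applies to the retained code, so again $p_{\rm err}\to1$. In particular, no code improves on the order $d/\ln d$ at $F=d^2$.

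## 7 Background and related work

### 7.1 Worst-case linear access

The collision constraints and their connection with leverage come from [1]. Garg, Kleinberg and Peng [7] prove nearly matching dimension bounds, essentially quadratic in the sparsity, for reading every sparse state. Those lower bounds do not determine the probability of failure on a random state.

### 7.2 Average-case thresholding

Schnass and Vandergheynst [8] give average-case sufficient conditions for thresholding. The constant $8$ appears in the Gaussian maximum-correlation guarantee of Fletcher, Rangan and Goyal [9], and we claim no novelty for it. Vompa [10] proves $O(s\log F)$ sufficient dimensions for random codes in the superposition setting.

Li et al. [11] obtain sharp thresholds for Gaussian dictionaries. They show that, for families of gates, expected error counts and joint correctness can have different thresholds. Gao and Stoev [12] obtain sharp recovery boundaries under conditions on the dependence of additive noise. Theorem 1 fixes an arbitrary dictionary and optimises over all affine probes. The near-independence it needs is derived in Proposition 3 and Lemma 4.

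### 7.3 Sources of the tools

Relative-entropy level sets govern random $0/1$ polytopes in Dyer, Füredi and McDiarmid [13]. Separating two level sets to obtain a classifier has a second-moment analogue in the minimax probability machine [14]. The truncated second moment method is standard. Averaging nested approximations is familiar from Banach space theory; see, for example, [15].

Poisson tail estimates like the one defining $C_*$ occur in sparse associative memories [16]. The quadratic phases in Lemma 10 are those used for mutually unbiased bases [17]. The construction in Corollary 12 is Bloom's, and our contribution there is the converse against all linear codes.

## 8 Limitations

1. **State law.** We do not treat correlated features, graded amplitudes, or supports of exactly fixed size. The statistic $s_{95}$ of [1] uses fixed-size supports.
2. **Very rare features.** Theorem 1(b) and (c) need (A). We do not determine the sharp constant at $F=d^2$.
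3. **Finite widths.** Theorem 1(a) is non-asymptotic. The lower bounds converge slowly, and they do not resolve the window $Z=F^{o(1)}$.
4. **Noise.** The probes in Theorem 1(a) come with no guaranteed margin against perturbations of the activation.

## 9 Discussion

**The two frontiers share one feasible set.** Minimising mass over collisions gives the worst-case answer of [1]. Minimising entropy gives the typical-case answer under our assumptions. The second quantity is computed from the code and the activation probabilities, so it does not depend on whether a probe-fitting procedure has converged.

**The floor does not determine recovery.** Gaussian codes approach the rank–trace floor, and the codes of Theorem 11(ii) can be placed arbitrarily close to it. Their fixed-load capacities nevertheless differ by a factor approaching $8/C_*$. An advantage of designed codes over random ones therefore persists at large width. Whether gradient descent finds it remains open.
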